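# Optimal Stochastic Submodular Probing with State-Dependent Costs and an Exact Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic submodular probing with state-dependent costs and rejections, for which Tang (2019) gave a $(1-1/\mathrm e)/16$-approximation. We give a polynomial-time policy that never exceeds the budget and obtains a $1-1/\mathrm e-\varepsilon$ fraction of the value of the best adaptive policy. This ratio is optimal. Our only assumption on costs is that the positive costs of each single item lie within a constant factor of one another. We also show that this assumption can be dropped if our policy may throw away items it has accepted.

## 1. Introduction

In stochastic submodular probing with state-dependent costs, each item has an independent random state that determines its cost and its contribution to a monotone submodular utility. A policy probes items in an order that it chooses adaptively. After each probe it accepts or rejects the item for good, and the accepted items must cost at most $B$ in every realization.

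With deterministic states, the best ratio achievable in polynomial time is $1-1/\mathrm e$ (Sviridenko 2004, Feige 1998). With random states, the known guarantee is $(1-1/\mathrm e)/16\approx0.04$ (Tang 2019). Do random costs and irrevocable decisions make the problem harder to approximate?

We show that they do not, provided that any two positive costs of the same item differ by at most a constant factor $\Delta$. Costs of different items may differ arbitrarily. This covers random states with fixed costs, active/inactive items, and costs of the form $a_i s$ with boundedly many states $s$. We use no extra budget, and costs need not increase with the state. The running time is polynomial for fixed $\varepsilon$ and $\Delta$, with a very large exponent. For unbounded $\Delta$ we obtain the same ratio only with free disposal; the irrevocable case remains open.

The usual tools do not suffice. A relaxation that bounds only the expected cost has gap $2$, as two items of cost just above $B/2$ show. The most valuable items of the optimum cannot be guessed, because they are random. Costs also cannot be rounded in advance. For example, let one item take a uniformly random state $u_k$, with distinct costs just below $B/2$. For each $k$, let a deterministic item $v_k$ cost $B-c(u_k)$. Give singletons utility $1$, give the pairs $\{u_k,v_k\}$ and all larger sets utility $2$, and give other pairs utility $3/2$. Rounding costs up to a few classes makes almost all the good pairs infeasible.

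Our main idea is to round costs *inside* the continuous greedy algorithm, more finely at each stage. The solution built so far depends only on coarse cost classes, so its gradient cannot distinguish the finer classes within them. We may therefore replace each item of the optimum by one from the next cheaper fine class. This restores exact feasibility and barely changes the linearized objective, even though it can reduce the utility itself by a constant factor.

*Related works.* For additive utilities, Li and Yuan (2013) gave an approximation scheme for this problem using budget $(1+\varepsilon)B$. Without rejections, submodular versions were studied by Fukunaga et al. (2019) and Yang et al. (2022); the latter obtain $(1-1/\sqrt{\mathrm e})/2$ in pseudo-polynomial time. Adamczyk et al. (2016) and Asadpour and Nazerzadeh (2016) consider matroid constraints. Prophet inequalities use a stronger benchmark and have smaller ratios: $1/(3+\mathrm e^{-2})$ for an additive knapsack (Jiang et al. 2022), and less for submodular utilities (Chekuri and Livanos 2021, Qiu and Singla 2022).

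We borrow several techniques. Continuous greedy is due to Calinescu et al. (2011). Decision trees of constant size appear in Bhalgat et al. (2011), Li and Yuan (2013) and Fu et al. (2018). Shifting by one class is the linear grouping of Fernandez de la Vega and Lueker (1981). Our treatment of costly items of low value follows Kulik et al. (2013), and our rescaled acceptance probabilities resemble those of Alaei (2014). The analysis also uses a core–tail split in the spirit of Li and Yao (2013), the energy increment of Szemerédi (1978), and iterated conditional laws as in Hoover and Keisler (1984).

## 2. Preliminaries and Problem Formulation

**Items and states.** There are $n$ items with independent states. An *element* is an item-state pair. Let $E_i$ be the set of elements of item $i$, and let $E=\bigcup_iE_i$. Element $e$ has probability $p_e>0$ and cost $c_e\ge0$. We delete elements of cost above $B>0$, so an item may also show a useless null state.

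The utility $h:2^E\to\mathbb R_+$ is monotone and submodular, has $h(\emptyset)=0$, and is given by a value oracle. This includes the monotone lattice-submodular utilities of Tang (2019). Write $h(X\mid X')=h(X\cup X')-h(X')$. For a vector $x$, write $x(X)=\sum_{e\in X}x_e$.

**Assumption 1.** *If $e,e'\in E_i$ and $c_{e'}>0$, then $c_e\le\Delta c_{e'}$.*

**Adaptive policy and problem formulation.** A policy probes each item at most once and decides on it immediately. It is *feasible* if the accepted elements always cost at most $B$. Its *value* is their expected utility. Let $\mathrm{OPT}$ be the largest value of a feasible policy. Throughout, $1/\varepsilon$ is a large integer, and $O(\cdot)$ hides only absolute constants.

**Poisson extension.** For $y\in\mathbb R_+^E$, let $Y(y)$ contain each $e$ independently with probability $1-\exp(-y_e)$. Put $G(y)=\mathbb E\,h(Y(y))$. We use three facts.

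- **(G1)** The derivative $\partial_eG(y)=\mathbb E\,h(e\mid Y(y))$ is nonincreasing in $y$. Hence $G(sy)\ge sG(y)$ for $s\in[0,1]$.
- **(G2)** Take independent draws, each producing at most one element, whose probability vectors sum to $y$. Their union has expected utility at least $G(y)$.
- **(G3)** If $y\le y'$, then for all sets $X,X_0$,
$$\mathbb E\,h(X\mid X_0\cup Y(y'))\ge\mathbb E\,h(X\mid X_0\cup Y(y))-\big(G(y')-G(y)\big).$$

Fact (G1) follows by differentiation. For (G2), replace each draw with vector $x$ by $Y(x)$, one at a time, using $\mathbb E\,h(Y(x)\mid X)\le\sum_ex_eh(e\mid X)$. For (G3), couple $Y(y)\subseteq Y(y')$ and use monotonicity and submodularity.

**Lemma 1.** *To obtain a $(1-1/\mathrm e-O(\varepsilon))$-approximation for every $\varepsilon$, it suffices to obtain value $(1-1/\mathrm e)\mathrm{OPT}-O(\varepsilon)$, for every $\varepsilon$, on instances with $h\le1$.*

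*Proof:* With $v_0=\max_ep_eh(e)$ we have $v_0\le\mathrm{OPT}\le|E|v_0$. We try $O(\log|E|)$ scalings of $h$, one of which gives $1/2\le\mathrm{OPT}\le1$.

Call $e$ *huge* if $h(e)>1/\varepsilon$. At the correct scale, the policy that takes the first huge element shows that one exists with probability at most $\varepsilon$. The same policy then shows that $\sum_{e\text{ huge}}p_eh(e)\le2$. Discard the scales that violate this inequality.

Form a second instance in which each huge $e$ has probability $\varepsilon p_eh(e)$ and adds exactly $1/\varepsilon$ to any set. Keep each item's law conditioned on not being huge. In both instances the huge elements have total probability at most $2\varepsilon$.

Call a policy *cautious* if it stops at the first huge state and accepts that state if it fits. Making a policy cautious loses at most $2\varepsilon$ times the optimum, since the abandoned continuation is itself a feasible policy.

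Run a cautious policy on the conditioned states. Let $V$ be the expectation of its utility plus the sum, over its probes, of $p_eh(e)$ for the probed item's huge states $e$ that would fit. In both instances its value lies in $[(1-2\varepsilon)V,V]$. Thus policies transfer in both directions with loss $O(\varepsilon)\mathrm{OPT}$.

Finally, truncate the second utility at $\varepsilon^{-2}$. At the correct scale, an optimal policy reaches this cap with probability $O(\varepsilon^2)$. It then loses at most $1/\varepsilon+O(1)$ in conditional expectation, so the total loss is $O(\varepsilon)$. Divide by the cap, solve with accuracy $\varepsilon^3$, and choose the best scale by simulation on the truncated instances. Costs have not changed. $\square$

From now on $h\le1$.

## 3. Algorithm Design

Our algorithm has two phases. The first enumerates decision trees of constant size and computes a fractional solution on each. The second turns the best solution into a policy.

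**Plans.** A *plan of size $N$* consists of the following.

- A set of at most $N$ *special* items. The other items are *ordinary*.
- A rooted tree with at most $N$ nodes. Each non-root node $w$ has a probability $P_w$ that is a multiple of $1/N$, and siblings' probabilities sum to at most $1$. Let $P(\ell)$ be the product along the path to the leaf $\ell$.
- A designation of each non-root node as a *hit* or a *miss*. A hit has an *allowance* $\lambda_w\in\{0\}\cup\{c_e:e\in E\}$ and a *deadline* $\tau_w\in\{0,1/N,\dots,1\}$. A miss has $\lambda_w=0$ and $\tau_w=1$. For every leaf we require $W_\ell:=B-\sum_{w\text{ on the path to }\ell}\lambda_w\ge0$.
- A designation of each internal node as a *search* node or a *single* node. At a search node $v$, the total probability $\sigma_v$ of the hit children is less than $1$. A single node names a special item and has only hit children. No item is named twice on a path.
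- Partitions $\Pi_1,\dots,\Pi_R$ of the leaves, with $R\le N$, each refining the previous one. Let $\Pi_0$ be the trivial partition.

For fixed $N$ there are polynomially many plans.

A search node $v$ has *slots* $j\in\{0,1/N,\dots,1\}$. A leaf *uses* $(v,j)$ if its path goes from $v$ to a child $w$ with $j\le\tau_w$. For each ordinary item $i$ and $e\in E_i$ there are three kinds of nonnegative variables:

- $z_{v,j,i}$, for probing $i$ in slot $(v,j)$;
- $x_{v,j,e}$, for accepting $e$ there and staying at $v$;
- $d_{w,j,e}$, for a hit child $w$ with $j\le\tau_w$, for $e$ being the cause of a move to $w$.

A child $w$ of a single node has variables $d_{w,0,e}$ for the elements of the named item. Put $d_w=\sum_jd_{w,j}$. The polytope $\mathcal P$ is defined as follows.

> **(P1)** For every leaf $\ell$ and ordinary $i$: $\sum_{v\text{ on the path to }\ell}\sum_jz_{v,j,i}\le1$.
>
> **(P2)** At a search node: $x_{v,j,e}+\sum_wP_wd_{w,j,e}\le(1-\sigma_v)p_ez_{v,j,i}$ for $e\in E_i$. At a single node: $\sum_wP_wd_{w,0,e}\le p_e$. Both sums run over the hit children.
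>
> **(P3)** $d_w(E)\le1$, and $d_w(E_i)\le\alpha:=\varepsilon/(4N^4)$ for ordinary $i$.
>
> **(P4)** For every leaf $\ell$: $\sum_{(v,j)\text{ used by }\ell}\sum_ec_ex_{v,j,e}\le W_\ell$.
>
> **(P5)** $x_{v,j,e}=0$ if $c_e>\varepsilon^3W_\ell$ for a leaf using $(v,j)$. Also $d_{w,j,e}=0$ if $c_e>\lambda_w+\varepsilon W_\ell/(2N)$ for a leaf whose path contains $w$.

The *load* $y_\ell\in\mathbb R_+^E$ of a point of $\mathcal P$ is the sum of $d_w$ over the hits on the path to $\ell$, plus $\sum_jx_{v,j}$ over the search nodes that the path leaves by a miss. Let
$$\Phi(y)=\sum_\ell P(\ell)G(y_\ell).$$
Let $\mathcal P_r$ consist of the points of $\mathcal P$ whose load is constant on each class of $\Pi_r$.

> **Algorithm 1 (continuous greedy with refinement).** Start at $0$. For $r=1,\dots,R$, move for time $1/R$, always in the direction of a point of $\mathcal P_r$ whose load $u$ maximizes $\langle\nabla\Phi(y),u\rangle$ at the current load $y$.

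The output is an average of points of $\mathcal P$, so it lies in $\mathcal P$. Loads are at most $N+1$ in each coordinate, and the second derivatives of $G$ lie in $[-1,0]$. Polynomially many steps and samples therefore implement the process with additive error $\varepsilon$ in its rate of growth, with high probability.

Let $y^r$ be the load after stage $r$. Since gradients decrease, every load $u$ of a point of $\mathcal P_r$ satisfies
$$R\big(\Phi(y^r)-\Phi(y^{r-1})\big)\ge\langle\nabla\Phi(y^r),u\rangle-\varepsilon.\tag{1}$$
We run Algorithm 1 on all plans of size at most a constant $N_0(\varepsilon,\Delta)$ and keep the output with the largest estimated $\Phi$.

> **Algorithm 2 (the policy).** Give each ordinary item an independent uniform *ticket* in $[0,1)$. Along each path, give the slots consecutive intervals of lengths $z_{v,j,i}$. Walk down from the root.
>
> *At a single node*, probe its item. In state $e$, accept and move to $w$ with probability $P_wd_{w,0,e}/p_e$. Otherwise move without accepting, or halt, so that each child $w$ has total probability $P_w$.
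>
> *At a search node $v$:*
> 1. In step $0$, move to each hit child $w$ with probability $P_w(1-d_w(E))$. Let $s_0$ be the sum of these probabilities.
> 2. Go through the steps $k=(j,i)$ in lexicographic order. Put $s_k=\sum_wP_wd_{w,j}(E_i)$ and $\bar s_k=1-\sum_{k'<k}s_{k'}$. Probe $i$ if its ticket lies in the interval of $(v,j)$. In state $e$, take at most one of these actions:
>    - accept and move to $w$, with probability $P_wd_{w,j,e}/(\bar s_kp_ez_{v,j,i})$;
>    - accept $e$ as a *filler* and stay, with probability $(1-2\varepsilon)x_{v,j,e}/(p_ez_{v,j,i})$.
> 3. If no move occurred, move to each miss child $w$ with probability $P_w/(1-\sigma_v)$, and otherwise halt.
>
> Any acceptance that would exceed $B$ is skipped, without changing the walk.

Since $\sum_ks_k=\sigma_v$, we have $\bar s_k\ge1-\sigma_v$. Thus (P1) and (P2) make the policy well defined. It is feasible by its last rule.

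Our main result is the following.

**Theorem 1.** *Fix $\varepsilon>0$ and $\Delta\ge1$. Under Assumption 1, a randomized polynomial-time algorithm produces a feasible policy of expected utility at least $(1-1/\mathrm e-\varepsilon)\mathrm{OPT}$.*

The ratio cannot be improved, even for $\Delta=1$. Deterministic unit-cost items give monotone submodular maximization under a cardinality constraint. There, a better constant needs superpolynomially many value queries (Nemhauser and Wolsey 1978) and is NP-hard for coverage functions (Feige 1998).

We prepare the proof with six lemmas. Lemma 2 analyzes the policy. Lemmas 3–7 extract a good plan from an optimal policy.

### 3.1. Rounding

**Lemma 2.** *For a point of $\mathcal P$ with load $y$, Algorithm 2 has value at least $\Phi(y)-O(\varepsilon)$.*

*Proof:* Fix a leaf $\ell$. A *record* lists, for each hit on the path, the pair $(j,e)$ that caused the move, or a blank if there was none. Under the *ideal law*, these entries are independent and equal $(j,e)$ with probability $d_{w,j,e}$. If every step used a new ticket and a new state, the walk would reach $\ell$ with a given record with probability $P(\ell)$ times its ideal probability.

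Consider a record with distinct items. In the actual process, its event is an intersection of independent events, one for each item and each remaining coin. The coins and recorded items contribute at least their factors in the independent process.

An unrecorded ordinary item contributes $1-\eta_i$, where $\eta_i$ is the sum of $s_k/\bar s_k$ over its steps that the walk passes. Its factor in the independent process is at most $\exp(-\eta_i)$. Since $\bar s_k\ge1/N$, we have $\eta_i\le\alpha N^2$ and $\sum_i\eta_i\le N^2$. By $1-\eta\ge\exp(-\eta-\eta^2)$, the actual probability is at least $\exp(-\varepsilon/4)$ times the independent one.

Condition on this event. The unrecorded items independently supply at most one filler each. At a passed step, $e$ is supplied with probability $(1-2\varepsilon)x_{v,j,e}/(1-\eta_i)$. By (P4) and (P5), the fillers' cost has mean at most $(1-3\varepsilon/2)W_\ell$ and variance at most $\varepsilon^3W_\ell^2$. The recorded elements cost at most $B-(1-\varepsilon/2)W_\ell$. By Chebyshev's inequality, no acceptance is skipped with probability at least $1-\varepsilon$.

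Now draw an ideal record. Independently, draw fillers from *all* ordinary items, with probabilities $(1-2\varepsilon)x_{v,j,e}$ at the nodes left by a miss. By (G2) and (G1), the union has expected utility at least $(1-2\varepsilon)G(y_\ell)$.

The record repeats an item with probability at most $N^2\alpha$. Each ordinary item is recorded with probability at most $N\alpha$, so deleting the fillers of recorded items loses at most $N\alpha$ by submodularity. The actual fillers stochastically contain the remaining ones. Summing over $\ell$ proves the lemma. $\square$

### 3.2. Cutting an optimal policy into rounds

Fix a deterministic optimal policy $\pi^*$. Let $m_e$ be the marginal utility of $e$ at the time $\pi^*$ accepts it, and $0$ if it is not accepted. Then $\sum_em_e\le1$.

**Parameters.** For $a$ with $1/a$ an integer, put
$$A=\frac2{a^2},\qquad\beta=\frac{\varepsilon^2}A,\qquad H=\frac A\varepsilon+\frac2{a^3}+\frac{2A}\beta+1,\qquad K=\varepsilon^{-4},$$
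$$C=H+K+2,\qquad R=\frac C\varepsilon,\qquad Q=\frac{RC^2}{\varepsilon a},\qquad\xi=\frac1Q.$$
*Bounded* means bounded by a computable function of $\varepsilon$ and $a$. A last parameter $a'<a$, also the reciprocal of an integer, is chosen after all bounded quantities. We write $o(1)$ for a quantity that tends to $0$ with $a'$, uniformly over instances, when $\varepsilon,\Delta,a$ are fixed. Only finitely many such estimates occur, and we fix $a'=a'(\varepsilon,\Delta,a)$ small enough for all of them.

**Core and tail.** Define
$$\theta_e(a)=\min\{\theta\ge0:\Pr[m_e>\theta]\le ap_e\},\qquad\bar p_i(a)=\sum_{e\in E_i:\ \theta_e(a)\ge a}p_e.$$
If $\theta_e(a)>0$, then $\Pr[m_e\ge\theta_e(a)]\ge ap_e$. Hence $\sum_ep_e\theta_e(a)\le1/a$ and $\sum_i\bar p_i(a)\le a^{-2}$.

An accepted $e\in E_i$ is *in the gap* if
$$\theta_e(a)<m_e\le\theta_e(a'),\qquad\text{or}\qquad a'<\theta_e(a)<a,\qquad\text{or}\qquad a'<\bar p_i(a)<a.$$
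Consider the sequence $a_0=\varepsilon$, $a_{k+1}=a_k'$. Both $\theta_e(a_k)$ and $\bar p_i(a_k)$ are nondecreasing in $k$, so each condition holds for at most one $k$. For some $k<3/\varepsilon$, the expected sum of $m_e$ over the gap is therefore at most $\varepsilon$. Fix this $a=a_k$, and write $\theta_e=\theta_e(a)$ and $\bar p_i=\bar p_i(a)$.

The special items are those with $\bar p_i\ge a$; there are at most $a^{-3}$. For an element $e$ of an ordinary item $i$:

- $e$ is *big* if $\theta_e\ge a$ and $\bar p_i\le a'$, and *small* if $0<\theta_e\le a'$;
- an accepted $e$ is *core* if it is big or small and $0<m_e\le\theta_e$;
- an accepted $e$ is *tail* if $m_e>\theta_e(a')$. This has probability at most $a'p_e$.

Every other accepted element of an ordinary item has $m_e=0$ or is in the gap.

The *mass* of a vector $x$ is $\langle\theta,x\rangle$. The *length* of an ordinary item is
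$$\gamma_i=\sum_{e\in E_i\text{ big}}p_e+\sum_{e\in E_i\text{ small}}p_e\theta_e.$$
Thus $\gamma_i\le2a'$ and $\sum_i\gamma_i\le A$.

**Rounds.** Generate the state of an ordinary item in two independent steps. First draw a *background* state, conditioned on not being big. Then *override* it by each big $e$ with probability $p_e$.

If the next item of $\pi^*$ is special, its probe is a *single round*. Otherwise, list the items that $\pi^*$ would probe from now on if no override occurred. Take the longest prefix that has only ordinary items and total length at most $\beta$. This is the *segment* of a *search round*. The round ends at the first override or at the end of the segment. Single rounds and rounds ending at an override are *hits*; the others are *misses*.

Halt $\pi^*$ after $A/\varepsilon$ overrides, and let $O^*$ be its output. By Markov's inequality, $\mathbb E\,h(O^*)\ge\mathrm{OPT}-\varepsilon$. A miss has length at least $\beta/2$ unless it precedes a special item or the end. So there are at most $H$ rounds, and we pad with empty search rounds to get exactly $H$. The segments of hit rounds have total length at most $(A/\varepsilon)\beta=\varepsilon$.

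An item is *fresh* in the first segment that contains it. It is *stale* if that round ends before reaching it. Expose an item's background state and override when it first appears in a segment. Whether it will be stale is known before this exposure. Hence the expected sum of $m_e$ over core elements of stale items is at most their expected total length, which is at most $\varepsilon$.

The *prize* of a single round is its accepted element, if any. The prize of a search round is its overriding element, if that element is core and its item is fresh.

The *dust* $D$ is the set of small core elements accepted from fresh items. Put $x_t(e)=p_e$ if the item of $e$ is fresh in round $t$ and $e$ would join $D$ were that item reached in state $e$. Put $x_t(e)=0$ otherwise. Let $X^+$ be $\sum_tx_t$ restricted to the items that are not stale.

Suppose each coefficient $\zeta_e$ satisfies $|\zeta_e|\le\theta_e$ and is known before the item of $e$ is exposed. Orthogonality of martingale increments gives
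$$\mathbb E\,\langle\zeta,\mathbf 1_D-X^+\rangle^2\le\sum_{e\text{ small}}p_e\theta_e^2\le a'/a.\tag{2}$$

**Marks.** A fresh item with $\gamma_i>0$ is *dusty* if the positive-cost part of $x_t$ on $E_i$ has mass at least $\varepsilon\gamma_i/A$. Prizes of dusty items are *timed*, and other prizes are *sized*. Round $t$ receives a mark $U_t\in[0,1)$ as follows.

- Lay the segment's items consecutively on $[0,1)$, in intervals of length $\gamma_i/\beta$. For a timed prize, $U_t$ is uniform on its item's interval.
- For a sized prize, list all big elements by increasing cost; in a single round, list the special item's elements instead. Partition $[0,1)$ into corresponding intervals of lengths proportional to $p_e$. Then $U_t$ is uniform on the prize's interval.
- If there is no prize, $U_t$ is uniform on $[0,1)$.

Let $\mathcal F_t$ be generated by all background states and by the outcomes and marks of the first $t$ rounds. The segment of round $t$ and the vector $x_t$ are $\mathcal F_{t-1}$-measurable. Given $\mathcal F_{t-1}$, the mark has density at most $A+2$.

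**Batches.** Given a bounded integer $J$, the $k$-th *batch* of round $t$ consists of the dusty items whose intervals lie within $[(k-1)/J,k/J)$. We assign it slot $k/J$. Dusty items in no batch get no slot. Fresh items that are not dusty get slot $0$ and retain only the zero-cost part of $x_t$. The latter rule loses mass at most $\varepsilon$ over all rounds.

**Lemma 3.** *For each batch of round $t$ we can choose, $\mathcal F_{t-1}$-measurably, a retained part of $x_t$ and a number $b$ from a fixed set of bounded size, with the following properties.*

*(a) The retained part has cost $\sum_ec_ex_t(e)\le b$. If an item retains an element of positive cost, all its elements cost $o(1)\,b$.*

*(b) The dusty items lose total mass at most $\xi$. Those retaining no element of positive cost have total length at most $\xi$.*

*(c) With probability $1-o(1)$, every batch whose items are all reached contributes cost at least $b$ to $D$.*

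*Proof:* Let $\delta=\varepsilon\xi/(4AJ)$. Sort all small elements of positive cost by increasing $c_e/\theta_e$. Cut the list into groups with $\sum p_e\theta_e\in[\delta/2,\delta]$, allowing the last group to be lighter. The number of groups is bounded. Let $\rho_k$ be the largest ratio in group $k$.

For a batch, let $k$ be the largest index such that its mass in later groups is at least $\delta$. Put $k=0$ if there is no such positive index. Retain its zero-cost elements and its elements in groups up to $k$. This loses mass less than $2\delta$.

If $k=0$, put $b=0$. Otherwise let $b$ be the least positive multiple of $\delta\rho_k/2$ that is at least the retained cost. That cost is at most $\rho_k$, so $b$ has boundedly many possible values. A retained element costs at most $\rho_ka'\le2a'b/\delta$, and Assumption 1 gives (a).

At most $J$ dusty items lie in no batch. The lost mass is thus at most $2\delta J+2a'J$. By the definition of dusty, the length in (b) is at most $(A/\varepsilon)2\delta J+2a'J$. Both are at most $\xi$.

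For (c), suppose $k\ge1$, and put $\zeta_e=\min\{c_e/\rho_k,\theta_e\}$ on the batch and $0$ elsewhere. Then $\rho_k\langle\zeta,x_t\rangle$ is at least the retained cost plus $\delta\rho_k$, hence at least $b+\delta\rho_k/2$. Apply (2) and Chebyshev's inequality for every batch and every fixed $k$. With probability $1-o(1)$, all the deviations are at most $\delta/2$. A fully reached batch then contributes cost at least $\rho_k\langle\zeta,\mathbf 1_D\rangle\ge b$. $\square$

**Tail sets.** At most $K$ tail elements of $O^*$ have $m_e>\varepsilon^4$. Put them into sets $S_1,\dots,S_K$, each a singleton or empty, with *prices* $\psi_k=c(S_k)$. Let $\psi_{K+1}$ be the total cost of the remaining tail elements. Let $S_{K+1}$ consist of those that cost at most $\varepsilon^3\psi_{K+1}$. This omits at most $\varepsilon^{-3}$ elements, whose $m_e$ sum to at most $\varepsilon$.

### 3.3. Labels and shifting

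For $r=0,\dots,R$ we construct a sequence $L^r=(L^r_0,\dots,L^r_H)$. Each $L^r_t$ is $\mathcal F_t$-measurable and has bounded range, and for $r\ge1$ it determines $L^{r-1}_t$.

The label $L^0_t$ states whether round $t$ is a hit, and whether its prize is absent, timed or sized. It also names the special item, if any, of round $t+1$.

Fix $r\ge1$, which we suppress in the notation. We work backward in $t$, starting with an empty *forecast* $T_H$.

Given $T_t$, put $\kappa_t=(L^{r-1}_t,T_t)$. For $t\ge1$, divide $[0,1)$ into $n_t$ equal *cells*, where $n_t$ is a power of $Q$ chosen in Lemma 4. Divide each cell into $Q$ equal *subcells*. Let
$$M_t=(\kappa_t,\text{ the cell of }U_t),$$
and let $q_t\in\{1,\dots,Q\}$ be the index of the subcell of $U_t$ within its cell. Form the batches of round $t$ with $J=n_tQ$.

For each value $\mu$ of $M_t$, round $\Pr[M_t=\mu\mid\mathcal F_{t-1}]$ up to an integer power of $1+\xi$, and call the result $f_t(\mu)$. If the probability is below $\xi/|\mathrm{range}(M_t)|$, put $f_t(\mu)=0$ instead. The forecast $T_{t-1}$ consists of $f_t$ and the numbers $b$ of the batches of round $t$. Finally put $M_0=\kappa_0$.

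Write $M=(M_0,\dots,M_H)$. Call $M$ *typical* if $f_t(M_t)>0$ for all $t\ge1$. Put $Z_t(\mu)=(1+\xi)f_t(\mu)/Q$, which is determined by $M_{t-1}$ and $\mu$. Let $g_t=1$ if the realized pair $(\mu,q)$ satisfies
$$\Pr[M_t=\mu,\ q_t=q\mid\mathcal F_{t-1}]\le Z_t(\mu),$$
and let $g_t=0$ otherwise.

Conditionally on $M$, split the outcomes into $Q$ equally likely classes by increasing $\psi_k$. Let $q'_k$ be the class index. Ties are broken with new randomness, which we include in $\mathcal F_H$.

Put $L^r_0=M_0$ and $L^r_t=(M_t,q_t,g_t)$ for $t\ge1$, and append $q'_1,\dots,q'_{K+1}$ to $L^r_H$.

**Lemma 4.** *(a) A bounded $n_t$ can be chosen so that $\Pr[g_t=0]\le2\xi$.*

*(b) $M$ is typical with probability at least $1-H\xi$. At typical $M$, for every nonnegative $\mathcal F_t$-measurable $X$, the quantities $\mathbb E[X\mid M]$ and $\mathbb E[X\mid M_{\le t}]$ are within a factor $(1+\xi)^H$.*

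*Proof:* (a) Let $\phi$ be the joint density of $(\kappa_t,U_t)$ given $\mathcal F_{t-1}$. It satisfies $\|\phi\|_2^2\le A+2$. Let $\phi_k$ be its average over the intervals of length $Q^{-k}$. By orthogonality,
$$\sum_k\mathbb E\|\phi_{k+1}-\phi_k\|_2^2\le A+2.$$
The range of $\kappa_t$ is bounded and does not depend on $n_t$. By Cauchy–Schwarz, some bounded $k$ has $\mathbb E\|\phi_{k+1}-\phi_k\|_1\le\xi^2/2$. Take $n_t=Q^k$.

The realized pair satisfies $\phi_{k+1}>(1+\xi)\phi_k$ with probability at most $(1+1/\xi)\xi^2/2\le\xi$. Also $\Pr[f_t(M_t)=0]\le\xi$. Outside these two events, $g_t=1$.

(b) The first claim is a union bound. Fix a typical sequence $\mu$. It determines the number $F=\prod_{s>t}f_s(\mu_s)$. On the event $M_{\le t}=\mu_{\le t}$, backward induction gives
$$(1+\xi)^{-H}F\le\Pr[M=\mu\mid\mathcal F_t]\le F.$$
Bayes' rule gives the second claim. $\square$

Let $\tilde z_{t,j,i}$ indicate that $i$ has slot $j$ in round $t$. Let $\tilde x_{t,j}$ be the retained part of $x_t$ in that slot. A prize is *usable* if it is sized, or if its item retains an element of positive cost. Let $\chi_{t,j}$ be the indicator vector of a usable prize in slot $j$, with slot $0$ used for single rounds. By Lemma 3(b), a round has an unusable prize with probability at most $\xi$.

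We now replace the prize by one from the preceding subcell. On the event $M_{<t}=\nu$, $M_t=\mu$, $q_t=q\ge2$, $g_t=1$, put
$$\tilde d_{t,j}=\frac{\mathbb E\big[\chi_{t,j}\mathbf 1\{M_t=\mu,\ q_t=q-1,\ g_t=1\}\mid M_{<t}=\nu\big]}{Z_t(\mu)}.\tag{3}$$
Elsewhere put $\tilde d_{t,j}=0$. Write $\tilde d_t$ and $\chi_t$ for the sums over $j$.

**Lemma 5.** *(a) $\tilde d_t(E)\le1$ and $\mathbb E[\tilde d_{t,j}\mid\mathcal F_{t-1}]\le\mathbb E[\chi_{t,j}\mid M_{<t}]$.*

*(b) $\mathbb E[\tilde d_t\mid M_{\le t}]\le\mathbb E[\chi_t\mid M_{\le t}]$ and $\mathbb E[\chi_t(E)-\tilde d_t(E)]=O(\xi)$.*

*Proof:* By the definition of $g_t$, we always have $\Pr[M_t=\mu,q_t=q,g_t=1\mid\mathcal F_{t-1}]\le Z_t(\mu)$. Applied at $q-1$, this gives the first part of (a). Applying it at $q$ and summing (3) over $(\mu,q)$ gives the second.

For (b), condition on $M_{<t}=\nu$, and omit those $\mu$ with $Z_t(\mu)=0$. Put $\rho_{\mu,q}=\Pr[M_t=\mu,q_t=q,g_t=1]/Z_t(\mu)\in[0,1]$ and $\rho_{\mu,Q+1}=0$. Then
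$$\mathbb E[\tilde d_t\mathbf 1\{M_t=\mu\}]=\sum_{q=1}^Q\rho_{\mu,q+1}\,\mathbb E[\chi_t\mathbf 1\{M_t=\mu,q_t=q,g_t=1\}].$$
This gives the first claim. Since $\sum_\mu Z_t(\mu)\le(1+\xi)^2/Q$, the total deficit is at most
$$\Pr[g_t=0]+\sum_\mu Z_t(\mu)\sum_{q=1}^{Q+1}(1-\rho_{\mu,q})\le2\Pr[g_t=0]+(1+\xi)^3-1.$$
Average over $\nu$ and apply Lemma 4(a). $\square$

The tail is shifted similarly. On the event $M=\mu$, $q'_k=q\ge2$, put
$$d'_k=\mathbb E[\mathbf 1_{S_k}\mid M=\mu,\ q'_k=q-1],$$
provided that $\Pr[M=\mu]\ge\xi/|\mathrm{range}(M)|$. Elsewhere put $d'_k=0$. An element is tail with probability at most $a'p_e$, so
$$d'_k(e)=o(1)\,p_e.\tag{4}$$

### 3.4. A good plan

Take the tree of all prefixes of $L^R$ that have positive probability, with their conditional probabilities. The root is a search node whose children, the values of $L^R_0$, are misses. The other nodes inherit their types from the rounds.

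Each complete sequence becomes the first of a path of $K+1$ search nodes, called *tail nodes*. Each of the first $K$ has one hit child, of probability $1-\xi$. The last has one miss child, of probability $1$, which is a leaf.

For a hit $w$ of round $t$, let $\lambda_w$ be the least cost that the prize takes with positive probability on $w$, or $0$ if there is no prize. For the $k$-th tail hit, use $\psi_k$ in the same way. If $w$ has a timed prize, let $\tau_w$ be the largest slot that is almost surely at most $U_t$ on $w$. All other hits have deadline $0$.

Call an outcome *good* if the conclusion of Lemma 3(c) holds for all rounds and levels. Delete each leaf on which good outcomes have probability zero, and each leaf whose $M$ is atypical at some level. Then delete the nodes left without leaves.

Choose a bounded power $N$ of $Q$ that exceeds $R$, all the numbers $n_tQ$, and $Q$ times the number of nodes. Round the transition probabilities down to multiples of $1/N$. Let $\Pi_r$ group the leaves by $L^r$.

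Let $\Pr[\ell]$ denote the probability of the label sequence of $\ell$, and put $P(\ell)=0$ for deleted leaves. Then $P(\ell)\le\Pr[\ell]$ and
$$\sum_\ell\big(\Pr[\ell]-P(\ell)\big)=O(RC\xi)=O(\varepsilon/C).\tag{5}$$

For each level $r$ we define a point. At a node $v$ of round $t$ and its hit children $w$, put
$$z_{v,j,i}=\mathbb E[\tilde z_{t,j,i}\mid M_{<t}],\qquad x_{v,j}=\mathbb E[\tilde x_{t,j}\mid M_{<t}],\qquad d_{w,j}=\tilde d_{t,j}.$$
The tail nodes use only slot $0$, with $z=\xi$ for every ordinary item. The $k$-th tail hit has $d=d'_k$, and the last tail node has $x=d'_{K+1}$. All other variables are $0$. Finally, multiply $z$ by $1-\varepsilon$, and multiply $x$ and $d$ by $(1-\varepsilon)^2$. Let $u^r$ be the resulting load.

**Lemma 6.** *This is a plan, and the point of level $r$ lies in $\mathcal P_r$.*

*Proof:* The load is a function of $L^r$. It remains to check $W_\ell\ge0$ and (P1)–(P5).

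An item is fresh only once, so $\sum_{t,j}\tilde z_{t,j,i}\le1$. By Lemma 4(b), the unscaled $z$ sums to at most $(1+\xi)^H+(K+1)\xi\le1+\varepsilon$ along a surviving path. This gives (P1).

In a search round, $\sigma_v\le\beta\le\varepsilon$. Both $\tilde x_{t,j}(e)$ and $\mathbb E[\chi_{t,j}(e)\mid\mathcal F_{t-1}]$ are at most $p_e\tilde z_{t,j,i}$. The first is supported on small elements and the second on big ones. Lemma 5(a) now gives (P2). It also gives (P2) in single rounds, and (4) gives it at tail nodes.

For (P3), use Lemma 5(a) and (4), together with $\tilde d_t(E_i)\le a'/Z_t(M_t)=o(1)$ for ordinary $i$ whenever $\tilde d_t\ne0$.

Fix a surviving leaf $\ell$ and a good outcome in it, avoiding null sets. The prizes, the tail and the dust are disjoint parts of the feasible set $O^*$. Each allowance is at most the corresponding actual cost, so
$$W_\ell\ge c(D)+\psi_{K+1}\ge0.\tag{6}$$

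Every batch in a slot used by $\ell$ is fully reached in this outcome. Indeed, either its round is a miss, or the batch ends no later than the mark of a timed prize. Its number $b$ is determined by $M_{<t}$, so it also bounds the cost of the averaged vector $x_{v,j}$. By Lemma 3(c), these numbers sum to at most $c(D)$. In slot $0$ of a round, $x$ has only zero-cost elements.

The sets averaged in $d'_{K+1}$ come from a cheaper price class. Each costs at most $\psi_{K+1}$, and its elements cost at most $\varepsilon^3\psi_{K+1}$. With Lemma 3(a) and (6), this proves (P4) and the first part of (P5).

For the second part of (P5), consider an element in the support of $d_w$.

- If it replaces a sized prize, it comes from an earlier subcell of the same cost-ordered layout. It therefore costs at most $\lambda_w$.
- If it replaces a tail singleton, it comes from a cheaper price class, and again costs at most $\lambda_w$.
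- If it replaces a timed prize, it belongs to the batch of the preceding subcell. That batch's slot is at most $\tau_w$, so the variable exists and $\ell$ uses the slot. By Lemma 3(a), the element costs $o(1)\,b\le\varepsilon W_\ell/(2N)$. $\square$

**Lemma 7.** *Let $0\le y\le y'$ be loads, with $y$ constant on the classes of $\Pi_{r-1}$. Then*
$$\langle\nabla\Phi(y'),u^r\rangle\ge\mathrm{OPT}-\Phi(y)-C\big(\Phi(y')-\Phi(y)\big)-O(\varepsilon).$$

*Proof:* Extend $y$ to the deleted leaves as a function of $L^{r-1}$. It is then a function of $M$. Given $M$, draw $Y=Y(y)$ independently of everything else, and put $\nabla=\nabla G(y)$. On surviving leaves put $\nabla'=\nabla G(y')$ and $\Gamma=G(y')-G(y)$. Before scaling, the load of our point is
$$\sum_{t=1}^H\tilde d_t+\sum_{k=1}^{K+1}d'_k+\bar x,\qquad\text{where}\quad\bar x=\sum_{t\text{ a miss}}\sum_j\mathbb E[\tilde x_{t,j}\mid M_{<t}].$$
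We bound the inner product of $\nabla'$ with each of these $C$ terms.

*Prizes.* By (G3) and Lemma 5(a), $\langle\nabla',\tilde d_t\rangle\ge V_t-\Gamma$, where $V_t=\langle\nabla,\tilde d_t\rangle$. The vector $\nabla$ is a function of $M$ with entries in $[0,1]$. At typical $M$, use Lemma 4(b) to pass from $\mathbb E[\tilde d_t\mid M]$ to $\mathbb E[\tilde d_t\mid M_{\le t}]$. Use Lemma 5(b) to pass to $\mathbb E[\chi_t\mid M_{\le t}]$, and Lemma 4(b) again to reach $\mathbb E[\chi_t\mid M]$. This gives
$$\mathbb EV_t\ge\mathbb E\langle\nabla,\chi_t\rangle-O(H\xi).$$

*Tail.* Let $V'_k$ be the conditional expectation of $h(S_k\mid Y)$ on the event used to define $d'_k$. Put $V'_k=0$ where no such event is used. Submodularity and (G3) give $\langle\nabla',d'_k\rangle\ge V'_k-\Gamma$. The price classes are equally likely, so only the last class and the rare values of $M$ are lost. Hence
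$$\mathbb EV'_k\ge\mathbb E\,h(S_k\mid Y)-2\xi.$$

*Dust.* Let $\Lambda$ be the union of the usable prizes and the sets $S_k$. Put $O_0=O^*\setminus(\Lambda\cup D)$. Apart from elements with $m_e=0$, this set contains only gap elements, core elements of stale items, unusable prizes and omitted tail elements. Thus $\mathbb E\,m(O_0)=O(\varepsilon)$.

Fix a surviving leaf, and consider any outcome with the same value of $M$. Add the elements of $O^*\setminus\Lambda$ to $\Lambda\cup Y(y')$ in their order of acceptance. Each has expected marginal at most $\min\{\nabla'_e,m_e\}$. With (G3), this gives
$$\sum_{e\in D}\min\{\nabla'_e,\theta_e\}+m(O_0)\ge\mathbb E_Yh(O^*\mid\Lambda\cup Y)-\Gamma.$$
Average over these outcomes, keeping the leaf fixed. We obtain $\langle\nabla',\bar x\rangle\ge V''-\Gamma-\mathrm{err}$, where
$$V''=\mathbb E[h(O^*\mid\Lambda\cup Y)\mid M],\qquad\mathrm{err}=\mathbb E[m(O_0)\mid M]+\big\langle\theta,(\mathbb E[\mathbf 1_D\mid M]-\bar x)^+\big\rangle.$$

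We claim that $\mathbb E\,\mathrm{err}=O(\varepsilon)$. Put $X=\sum_{t\text{ a miss}}\sum_j\tilde x_{t,j}\le X^+$. The claim follows from three estimates.

1. For each value of $M$, apply (2) with $\zeta_e=\pm\theta_e$, using the signs of $\mathbb E[\mathbf 1_D-X^+\mid M]$ at that value. Summing gives $\mathbb E\langle\theta,|\mathbb E[\mathbf 1_D-X^+\mid M]|\rangle\le|\mathrm{range}(M)|\sqrt{a'/a}=o(1)$.
2. The vector $X^+-X$ has mass at most $2\varepsilon+H\xi$. It comes from hit rounds, from items that are not dusty, and from Lemma 3(b).
3. At typical $M$, Lemma 4(b) gives $\bar x\ge(1+\xi)^{-H}\mathbb E[X\mid M]$. Since $X$ has mass at most $1/a$, the expected mass of $(\mathbb E[X\mid M]-\bar x)^+$ is $O(H\xi/a)$.

*Summation.* Put $V=\sum_tV_t+\sum_kV'_k+V''\in[0,C]$. The three bounds and submodularity give
$$\mathbb EV\ge\mathbb E\,h(O^*\mid Y)-O(\varepsilon)\ge\mathrm{OPT}-\mathbb E\,G(y)-O(\varepsilon).$$
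At each surviving leaf, the inner product of $\nabla'$ with the unscaled load is at least $V-C\Gamma-\mathrm{err}$. Sum this with weights $P(\ell)$. By (5), replacing $\Pr[\ell]$ by $P(\ell)$ changes the averages of $V$ and $G(y)$ by $O(\varepsilon)$. Also $\sum_\ell P(\ell)\Gamma=\Phi(y')-\Phi(y)$. The factor $(1-\varepsilon)^2$ loses a further $O(\varepsilon)$. $\square$

**Proof of Theorem 1:** The parameter $a$ takes one of $3/\varepsilon$ values determined by $\varepsilon$ and $\Delta$. Hence the plan above has size at most a computable $N_0(\varepsilon,\Delta)$, and the algorithm examines it.

On this plan, $y^{r-1}$ is constant on the classes of $\Pi_{r-1}$. Combining (1) with Lemmas 6 and 7 gives
$$(R+C)\big(\Phi(y^r)-\Phi(y^{r-1})\big)\ge\mathrm{OPT}-O(\varepsilon)-\Phi(y^{r-1}).$$
Since $C=\varepsilon R$, iteration yields
$$\Phi(y^R)\ge\big(1-\mathrm e^{-1/(1+\varepsilon)}\big)\mathrm{OPT}-O(\varepsilon)\ge(1-1/\mathrm e)\mathrm{OPT}-O(\varepsilon).$$
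The selected output is at least as good, up to sampling error $\varepsilon$. Lemma 2 turns it into a feasible policy, and Lemma 1 removes the restriction $h\le1$. Rescaling $\varepsilon$ completes the proof. $\square$

## 4. Extension to Arbitrary Costs: Probing with Free Disposal

Assumption 1 was needed only because a prize can arrive after fillers from the same round have been accepted. If those fillers can be thrown away, it is unnecessary.

**Theorem 2.** *Fix $\varepsilon>0$ and allow arbitrary costs. In randomized polynomial time one can compute a policy that may discard accepted items, never holds cost above $B$, and has expected utility at least $(1-1/\mathrm e-\varepsilon)\mathrm{OPT}$. Here $\mathrm{OPT}$ is still the optimum without disposal.*

*Proof:* When Algorithm 2 leaves a search node by a hit, let it first discard that node's fillers. Say that a leaf uses $(v,j)$ only if its path leaves $v$ by a miss. Lemma 2 still holds, since it gave no credit for the discarded fillers.

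In Section 3.2, declare every prize sized. Let all fresh items of a round form one batch, in slot $0$. The proof of Lemma 3, with $J=1$, still bounds the retained cost, the cost of each retained element and the lost mass, and it still gives (c). None of these bounds uses Assumption 1. The other claims of Lemma 3 were needed only for timed prizes. Lemmas 4–7 therefore hold as before.

It remains to transfer our policy back in Lemma 1. At the first huge state, let it discard everything, accept that state and stop. Its values in the two instances again agree within a factor $1-2\varepsilon$. By independence, this change loses at most $2\varepsilon\,\mathrm{OFF}$, where $\mathrm{OFF}$ is the expected utility of the best feasible set in hindsight. So it suffices to show that $\mathrm{OFF}=O(\mathrm{OPT})$ in every instance.

Let $x$ be the vector of marginals of that set. Then $\frac d{ds}G(sx)\ge\mathrm{OFF}-G(sx)$, so $G(x)\ge(1-1/\mathrm e)\mathrm{OFF}$. Select each realized $e$ with probability $x_e/p_e$, and pack the selected elements by next-fit into bins of capacity $B$. The expected number of bins is at most $3$.

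Collecting only the first bin is a feasible policy. Once a bin has been opened, collecting only the next one is also a feasible policy. By (G2) and subadditivity, $G(x)\le4\,\mathrm{OPT}$. $\square$

## 5. Conclusion

For stochastic submodular probing with rejections and an exact budget, the optimal polynomial-time ratio is $1-1/\mathrm e$ whenever each item's positive costs lie within a constant factor. The proof refines cost classes during continuous greedy, so that rounding affects only a linear objective. We have not removed Assumption 1 for irrevocable policies, and we leave that as the main open question.
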